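# THE SEPARATION BETWEEN LARGE AND SMALL COEFFICIENTS NEEDED FOR ORACLE ESTIMATION IN A NORMAL LINEAR MODEL

Claude

*Autonomous unpublished manuscript*

*Abstract:* We consider a linear model with one coefficient of interest and $p$ controls. At most $k$ control coefficients are "large," meaning at least $b$ standard errors in magnitude. The others are "small" and need not vanish. The errors are normal with known variance, $p$ is less than the sample size, and the design is well conditioned. We ask how large $b$ must be for an estimator to match the oracle that drops the small coefficients. As $k\to\infty$, the critical value in the worst case over designs is $\kappa\sqrt{\log k}$, whatever $p$ may be. The constant $\kappa$ solves an extremal problem for subharmonic functions and lies in $[1/\sqrt\pi,2/\pi]$. Now suppose that $\sqrt p\ll k\ll p$, that each control has correlation $O(p^{-1/2})$ with the covariate of interest, and that the least squares estimates of the control coefficients are uncorrelated. Then there is a sharp threshold above which the oracle is matched and below which least squares on all covariates is asymptotically minimax. The threshold is $\sqrt{\pi^{-1}\log(k^2/p)}$ if $k=p^{1/2+o(1)}$. In these designs, penalizing the controls by the adaptive LASSO, bridge, SCAD, or minimax concave penalty requires a separation at least $\pi/2$ times the threshold.

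*Key words and phrases:* Generalized sparsity, minimax estimation, penalized regression, subharmonic function.

## 1. Introduction

We study estimation of $\beta_0$ in the model

$$Y_i=X_{i0}\beta_0+\sum_{j=1}^pX_{ij}\beta_j+\varepsilon_i;\qquad i=1,\dots,n.\tag{1.1}$$

The covariates are fixed, the design is well conditioned, $p<n$, and the $\varepsilon_i$'s are independent $N(0,\sigma^2)$ with $\sigma$ known. Covariates $1,\dots,p$ are called controls. Let $s_j$ be the standard error of the ordinary least squares (OLS) estimator of $\beta_j$ in the full model, and put $\theta_j=\beta_j/s_j$.

For $0\le\eta\le1<b$, let $\Theta(k,b,\eta)$ be the set of $\theta\in\mathbb R^{p+1}$ for which $\{1,\dots,p\}$ splits into a set $L$ of large coefficients and a set $S$ of small ones, with

$$|L|\le k,\qquad \min_{j\in L}|\theta_j|\ge b,\qquad\sum_{j\in S}\theta_j^2\le\eta^2.\tag{1.2}$$

No restriction is placed on $\theta_0$. The *oracle* knows $S$, deletes those controls, and estimates $\beta_0$ by least squares.

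Horowitz and Huang (2013) pointed out that deleting small coefficients lowers the mean-square error (MSE) of a coefficient of interest, and showed that penalized least squares can find them. For the adaptive LASSO, they take $k$ fixed and the large coefficients much greater than $\sqrt{(\log p)/n}$. Their small coefficients obey the generalized sparsity condition $\sum_{j\in S}|\beta_j|=o(n^{-1/2})$. In our setting, these assumptions imply (1.2) with $\eta\to0$ and $b\gg\sqrt{\log p}$.

We determine how far the assumptions on $k$ and $b$ can be relaxed if the gain in MSE is to be kept. There are three findings.

First, as $k\to\infty$, the separation needed to match the oracle on every well-conditioned design is $\kappa(0)\sqrt{\log k}$. The function $\kappa$ is defined in Section 3, and its values lie between $1/\sqrt\pi\approx0.564$ and $2/\pi\approx0.637$. The number of small coefficients plays no role, and $k$ may equal $p$.

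Second, suppose that $\sqrt p\ll k\ll p$, that every control is weakly correlated with the covariate of interest, and that the OLS estimates of the control coefficients are uncorrelated. Then the minimax MSE jumps from that of full OLS to that of the oracle at a constant multiple of $\sqrt{\log(k^2/p)}$. Below the threshold, sparsity and separation are asymptotically worthless in the worst case.

Third, in the same designs, the usual penalized estimators cannot improve on the maximum MSE of OLS until that constant reaches 1. The optimal constant is at most $2/\pi$. It is attained by cancelling the bias due to large coefficients, which need not be identified.

The upper and lower bounds involve the same $\kappa$. We evaluate it exactly when $k=p^{1/2+o(1)}$. In other cases we characterize it and prove the bounds above, but do not obtain a closed form. Unlike Horowitz and Huang, we do not treat $p\ge n$ or non-normal errors.

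Section 2 discusses earlier work. Section 3 states the results for model (1.1), and Section 4 evaluates the constant. Section 5 gives an example, and Section 6 concludes. Proofs are in the Appendix.

## 2. Review of the Literature

Oracle properties of penalized least squares were established by Fan and Li (2001), Zou (2006), and Zhang (2010), among others. They are obtained through consistent model selection. Leeb and Pötscher (2008) showed that such estimators can have very large maximum risk when the nonzero coefficients are not separated from zero.

Sharp separation thresholds are known for other goals when one observes $p$ independent normal variables with unit variance and $k$ nonzero means. Butucea, Ndaoud, Stepanova, and Tsybakov (2018) showed that the threshold for exact selection is $\sqrt{2\log(p-k)}+\sqrt{2\log k}$. For selection with $o(k)$ errors it is $\sqrt{2\log(p/k)}$. Ndaoud (2019) showed that the latter is also, to first order, the threshold for estimating the whole vector with the oracle's risk. His question is the closest to ours. The answer for one coefficient is different, because the biases contributed by the controls are summed before they are squared.

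By the omitted-variable formula, our problem is related to estimating a linear functional of a sparse vector. Following Cai and Low (2004), Collier, Comminges, and Tsybakov (2017) proved that the minimax MSE for the sum of the means has order $k^2\log(1+p/k^2)$. In particular, the sum of the observations is rate optimal when $k\ge\sqrt p$. These papers impose no separation. For $\sqrt p\ll k\ll p$, Section 5 gives the exact asymptotic risk and the separation at which it collapses.

Several of our tools are borrowed. Unbiased estimation by Hermite polynomials and splitting a normal observation into two independent ones are used as in Cai and Low (2011). Polyanskiy and Wu (2019) developed the duality between estimators with small bias and least favorable priors, and combined it with complex analysis. The link between Bayes risk and Fisher information is due to Brown (1971). Kotekal and Gao (2024) exploit normality to improve on penalized estimators in a different problem, estimation of a null distribution.

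## 3. The Linear Model

Section 3.1 gives conditions and defines $\kappa$. Section 3.2 treats arbitrary well-conditioned designs, Section 3.3 treats weakly correlated controls, and Section 3.4 treats penalized least squares.

### 3.1. Conditions and notation

Let $X=(\boldsymbol x_0,\dots,\boldsymbol x_p)$ be the design matrix. Limits are taken as $n\to\infty$, and $X,p,k,b,\eta$ may depend on $n$. The letter $C$ denotes finite constants that do not. We make the following assumptions.

(A1) The $\varepsilon_i$'s are independent $N(0,\sigma^2)$, and $\sigma$ is known.

(A2) $\|\boldsymbol x_j\|^2=n$ for every $j$. The eigenvalues of $X'X/n$ lie in a fixed interval $[c_*,c^*]\subset(0,\infty)$.

Let $Z_j$ be the OLS estimator of $\theta_j$. Then $Z$ is sufficient and $Z\sim N(\theta,R)$. Here $R$ is a correlation matrix with eigenvalues in $[\Lambda^{-1},\Lambda]$, where $\Lambda=c^*/c_*$. Also, $s_j\asymp\sigma n^{-1/2}$.

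For $S\subset\{1,\dots,p\}$, let $w(S)\in\mathbb R^{p+1}$ equal $R_{SS}^{-1}R_{S0}$ on $S$ and zero elsewhere. The oracle's estimator of $\theta_0$ is

$$\theta_0^*=Z_0-w(S)'Z.\tag{3.1}$$

We call $\hat\theta_0$ *oracle equivalent* on $\Theta$ if $\sup_\Theta E(\hat\theta_0-\theta_0^*)^2\to0$. The variance of $\theta_0^*$ is at least $\Lambda^{-1}$, so this implies that the ratio of the two MSEs tends to 1 uniformly.

Write complex numbers as $\zeta=x+iy$. For $a>0$, let

$$d_a(\zeta)=[y^2+(a-|x|)_+^2]^{1/2}$$

be the distance from $\zeta$ to $(-\infty,-a]\cup[a,\infty)$. For $0\le\ell\le\infty$, say that $a$ is *$\ell$-feasible* if there is a subharmonic function $u$ on $\mathbb C$ such that

$$u(0)=0,\qquad u(\zeta)\le\min\{|\zeta|^2,\ \ell+d_a(\zeta)^2\},\qquad u(x)\le-1\ \text{ for real }|x|>a.\tag{3.2}$$

Define

$$\kappa(\ell)=\inf\{a:a\text{ is }\ell\text{-feasible}\}.$$

The following lemma gives the statistical meaning of (3.2).

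**Lemma 1.** *Let $\ell<\infty$ and $a>\kappa(\ell)$. There is a $c>0$ such that, for every sufficiently large $N$, some odd function $g$ has the following properties. If $V\sim N(\vartheta,1)$, then*

$$E[g(V)-V]^2\le e^{-cN},\quad|Eg(V)-\vartheta|\le e^{-cN}|\vartheta|\qquad\text{for }|\vartheta|\le1,\tag{3.3}$$

$$Eg(V)^2\le e^{(\ell-c)N},\quad[Eg(V)]^2\le e^{-(1+c)N}\qquad\text{for }|\vartheta|\ge a\sqrt N.\tag{3.4}$$

Thus, $g(Z_j)$ can stand in for the unobservable $Z_jI(j\in S)$ in (3.1). The hard-threshold function $g(z)=zI(|z|\le t\sqrt N)$, with small $t>0$, has these properties if $a>1$. Lemma 1 provides them for smaller $a$.

### 3.2. Arbitrary well-conditioned designs

**Theorem 1.** *Let* (A1) *hold, let $k\to\infty$, and let $b=a\sqrt{\log k}$ for a constant $a>0$.*

(i) *If $a>\kappa(0)$ and* (A2) *holds, there is an estimator that is oracle equivalent on $\Theta(k,b,1)$.*

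(ii) *Let $a<\kappa(0)$ and $k\le p<n$. For every $B>0$, there are designs satisfying* (A2) *on which every estimator has*

$$\liminf_{n\to\infty}\ \sup_{\theta\in\Theta(k,b,0)}\frac{E(\hat\theta_0-\theta_0)^2}{E(\theta_0^*-\theta_0)^2}\ge1+B.$$

If the number of large coefficients is bounded and $b\to\infty$, part (i) can be applied with $a=1$ and $k=e^{b^2}$. Thus, under (A1) and (A2), a fixed number of large coefficients need only satisfy $|\beta_j|\gg\sigma n^{-1/2}$. No factor $\sqrt{\log p}$ is required.

### 3.3. Many weakly correlated controls

Let $r_j=\boldsymbol x_0'\boldsymbol x_j/n$ and $w=w(\{1,\dots,p\})$. The omitted-variable formula gives $w_j=-r_js_j/s_0$. Let $R_c$ be the $p\times p$ block of $R$ belonging to the controls, and let $\lambda$ be the lower limit of its smallest eigenvalue. We add two conditions.

(A3) $|r_j|+|R_{0j}|\le Cp^{-1/2}$ for $j=1,\dots,p$.

(A4) $k^2/p\to\infty$, $k/p\to0$, and $\log(p/k)/\log(k^2/p)\to\ell\in[0,\infty]$.

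Condition (A3) bounds the correlation and the partial correlation of each control with $\boldsymbol x_0$. Jointly, the controls can still explain any fixed fraction of its variation. If $k=p^{\alpha}$ with $1/2<\alpha<1$, then (A4) holds with $\ell=(1-\alpha)/(2\alpha-1)$.

**Theorem 2.** *Let* (A1)–(A4) *hold, and let $b=a\sqrt{\log(k^2/p)}$ for a constant $a>0$.*

(i) *If $a>\kappa(\ell)$, there is an estimator that is oracle equivalent on $\Theta(k,b,1)$. If also $\eta\to0$, then*

$$\inf_{\hat\beta_0}\sup_{\Theta(k,b,\eta)}E(\hat\beta_0-\beta_0)^2=[1+o(1)]\,\sigma^2/n.$$

(ii) *If $a<\lambda^{1/2}\kappa(\ell)$, then for any $\eta\in[0,1]$,*

$$\inf_{\hat\beta_0}\sup_{\Theta(k,b,\eta)}E(\hat\beta_0-\beta_0)^2=[1+o(1)]\,s_0^2.$$

The two parts meet when $\lambda=1$, and in particular when $R_c=I$. Above the threshold, the controls cost nothing asymptotically. Below it, no estimator improves on keeping all of them, even in the leading constant.

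### 3.4. Penalized least-squares estimation

Suppose that $R_c=I$, and let RSS be the residual sum of squares of the full model. A *shrinkage estimator* is one of the form

$$\hat\theta_0=Z_0-\sum_{j=1}^pw_jh_jZ_j,\qquad h_j=h_j(|Z_1|,\dots,|Z_p|,\mathrm{RSS})\in[0,1].\tag{3.5}$$

To see what this class contains, consider least squares with non-decreasing penalties $P_j(|\beta_j|)$ on the controls and no penalty on $\beta_0$. After minimization over $\beta_0$, the objective is

$$\mathrm{RSS}+\sum_{j=1}^p[\sigma^2(Z_j-\theta_j)^2+P_j(s_j|\theta_j|)],$$

and $\hat\theta_0=Z_0-\sum_jw_j(Z_j-\hat\theta_j)$. Each $\hat\theta_j$ lies between 0 and $Z_j$. If ties are broken without regard to signs, its magnitude does not depend on the signs of the data.

Therefore, (3.5) includes the LASSO, adaptive LASSO, bridge, SCAD, and minimax concave estimators, together with their two-step and refitted versions. The penalty parameters may be fixed or chosen by the BIC.

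**Theorem 3.** *Let* (A1)–(A4) *hold, let $R_c=I$, and let $b=a\sqrt{\log(k^2/p)}$ with $0<a<1$. Every sequence of shrinkage estimators satisfies*

$$\liminf_{n\to\infty}\ \sup_{\Theta(k,b,0)}E(\hat\theta_0-\theta_0)^2\ge1.$$

The right-hand side is the MSE of OLS. If $a>1$, the proof of Theorem 2(i) applies to the hard-threshold function. Thus, the critical constant for shrinkage estimators is exactly 1.

## 4. The Critical Constant

By definition, $\kappa$ is non-increasing. The next result shows that it varies little and is well below 1.

**Theorem 4.** *For every $\ell\in[0,\infty]$,*

$$\frac1{\sqrt\pi}\le\kappa(\ell)\le\frac2\pi.$$

*Moreover, $\lim_{\ell\to\infty}\kappa(\ell)=\kappa(\infty)=1/\sqrt\pi$.*

## 5. An Example

Let $\boldsymbol e_0,\dots,\boldsymbol e_p\in\mathbb R^n$ be orthogonal, each with squared length $n$. For fixed $B>0$, set

$$\boldsymbol x_0=\boldsymbol e_0,\qquad\boldsymbol x_j=r\boldsymbol e_0+(1-r^2)^{1/2}\boldsymbol e_j,\qquad r^2=\frac B{p+B}.\tag{5.1}$$

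This change of basis and its inverse have bounded norms, so (A2) holds. The OLS estimate of $\beta_j$, $j\ge1$, is a multiple of $\boldsymbol e_j'Y$. It follows that $R_c=I$, that (A3) holds, and that $s_0^2=(1+B)\sigma^2/n$. The oracle's estimator of $\beta_0$ has variance $(1+B|L|/p)\sigma^2/n$.

By Theorem 2, under (A4) and $\eta\to0$, the minimax MSE falls by the factor $1+B$ as $a$ crosses $\kappa(\ell)$. Table 1 compares this threshold with the others mentioned above.

Table 1. Critical values of $b/\sqrt{\log p}$ in design (5.1), to two decimals. The last two columns are from Butucea et al. (2018).

| $k$ | Oracle MSE, any estimator | Oracle MSE, shrinkage | Selection with $o(k)$ errors | Exact selection |
|---|---|---|---|---|
| $p^{0.60}$ | between 0.25 and 0.28 | 0.45 | 0.89 | 2.51 |
| $p^{0.75}$ | between 0.40 and 0.45 | 0.71 | 0.71 | 2.64 |
| $p^{0.90}$ | between 0.50 and 0.57 | 0.89 | 0.45 | 2.76 |

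The first row shows that the oracle can be matched when approximate selection is impossible. The last shows that OLS can remain minimax when approximate selection is possible.

The example also yields a result for the sum $T=\sum_{j\ge1}\theta_j$ of independent normal means. If $\hat T$ is a function of $Z_1,\dots,Z_p$, then $Z_0-w'Z+w_1\hat T$ estimates $\theta_0$ with MSE

$$\frac{1+BE(\hat T-T)^2/p}{1+B}.$$

The estimator used for Theorem 2(i) has this form. Hence, under (A4) with $\eta=0$, the minimax MSE for $T$ is $[1+o(1)]p$ if $a<\kappa(\ell)$ and $o(p)$ if $a>\kappa(\ell)$.

## 6. Conclusions

In a well-conditioned normal linear model with known variance and $p<n$, the gain from dropping small coefficients is available at a much smaller separation than consistent selection requires. We have identified the critical separation in the worst case over designs, and for a class of designs with many weakly correlated controls. In that class, OLS is asymptotically minimax below the threshold, and shrinkage estimators miss the threshold by a factor between $\pi/2$ and $\sqrt\pi$.

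The estimators use knowledge of $k$ and $b$, and the function $g$ comes from an existence theorem. The results are asymptotic, and we make no claim about performance in samples of moderate size.

## Appendix: Proofs of Theorems

Let $\varphi$ be the standard normal density. We use the following standard facts about subharmonic functions (Ransford (1995, Chapters 2–4)).

- The supremum of a jointly upper semicontinuous family over a compact index set is subharmonic.
- The upper semicontinuous regularization of the supremum of a family that is locally bounded above is subharmonic. So is a decreasing limit that is not identically $-\infty$.
- Isolated points are removable for continuous subharmonic functions.
- If $u\le M$ on a closed disc of radius $h$ with real center $x$, and $u\le m\le M$ on its real diameter, the two-constants theorem gives

$$u(x+iy)\le m+2(M-m)|y|/h,\qquad|y|<h.\tag{A.1}$$

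We also use the one-dimensional case of Hörmander (1990, Theorem 4.4.2). If $\psi$ is subharmonic on $\mathbb C$ and $\int|f|^2e^{-\psi}<\infty$, then $\bar\partial v=f$ has a solution with

$$\int|v|^2e^{-\psi}(1+|\zeta|^2)^{-2}\le\int|f|^2e^{-\psi}.\tag{A.2}$$

The proof of Theorem 1(ii) uses Theorem 2(ii), and that of Theorem 2(i) uses Theorem 4. The proof of Theorem 4 uses none of the other results.

### A.1. Proof of Lemma 1

**Lemma A.1.** *Let $\ell<\infty$ and $a>\kappa(\ell)$. There are $h\in(0,a/3)$, $\gamma>0$, and a subharmonic $U$ such that*

(a) *$U(\zeta)\le|\zeta|^2$, with equality if $|\zeta|\le h$;*

(b) *$U(\zeta)\le\ell+d_a(\zeta)^2-\gamma(1+|\zeta|^2)$;*

(c) *$U(\zeta)\le-1-\gamma(1+|\zeta|^2)$ if $d_a(\zeta)\le h$.*

**Proof.** Let $u$ satisfy (3.2) for some $a_0<a$. Choose $\mu>1$ with $a_1=\mu a_0<a$, and put

$$t=(1-\mu^{-2})/2,\qquad u_1(\zeta)=u(\zeta/\mu)+t(y^2-x^2).$$

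Then $u_1$ is subharmonic, $u_1(0)=0$, and $u_1\le|\zeta|^2$. For small $\gamma>0$,

$$u_1\le\ell+d_{a_1}^2-t|\zeta|^2-2t(a_1-|x|)_+^2\le\ell+d_a^2-2\gamma(1+|\zeta|^2).$$

Because $\ell<\infty$, $u$ is bounded above on horizontal strips. By (A.1), $u(\zeta/\mu)\le-1+C|y|$ uniformly for $|x|\ge(a+a_1)/2$ and small $|y|$. After reducing $\gamma$, there is therefore an $h_1>0$ such that

$$u_1\le-1-2\gamma(1+|\zeta|^2)\qquad\text{if }d_a(\zeta)\le h_1.$$

For $h\le h_1/2$, define

$$U(\zeta)=\sup_{|\omega|\le h}\{u_1(\zeta-\omega)+|\zeta|^2-|\zeta-\omega|^2\}.$$

The difference of squares is harmonic in $\zeta$, so $U$ is subharmonic. The bound $u_1\le|\zeta|^2$ gives the inequality in (a), and the choice $\omega=\zeta$ gives equality. Passing from $u_1$ to $U$ increases the other two bounds by at most $Ch(1+|\zeta|)$. Hence (b) and (c) hold for small $h$. ∎

**Proof of Lemma 1.** Step 1 constructs an entire function. Let $\chi$ be a smooth cutoff that equals 1 for $|\zeta|\le h/2$ and 0 for $|\zeta|\ge h$. By (A.2) and (a), there is a solution of $\bar\partial v=\zeta\bar\partial\chi$ with

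$$\int|v|^2e^{-NU}(1+|\zeta|^2)^{-2}\le Ce^{-Nh^2/4}.\tag{A.3}$$

The function $G=\zeta\chi-v$ is entire. Below, $t$ is real, $N$ is large, and $c_1>0$ is a sufficiently small constant.

By (a) and (b), $U-|\zeta|^2\le\min\{0,\ell+a^2-\gamma|\zeta|^2\}$. Hence, for $|t|\le N^{-1/2}$,

$$(1+|\zeta|^2)^2\exp\{N(U-|\zeta-t|^2)\}\le e^{C\sqrt N}.$$

Now $G-\zeta=\zeta(\chi-1)-v$, and the first term vanishes for $|\zeta|\le h/2$. Therefore, (A.3) gives

$$\int|G-\zeta|^2e^{-N|\zeta-t|^2}\le e^{-c_1N},\qquad|t|\le N^{-1/2}.\tag{A.4}$$

If $|t|\ge a$, then $|\zeta-t|\ge d_a(\zeta)$, and $\chi$ vanishes within distance $2h$ of $t$. By (b) and (A.3),

$$\int|G|^2e^{-N|\zeta-t|^2}\le e^{(\ell-c_1)N},\qquad|t|\ge a.\tag{A.5}$$

By (c), (A.3), and the mean value inequality,

$$|G(t)|^2\le\frac1{\pi h^2}\int_{|\zeta-t|\le h}|v|^2\le e^{-(1+c_1)N},\qquad|t|\ge a.\tag{A.6}$$

The constraints (A.4)–(A.6) are convex. They are preserved when $G(\zeta)$ is replaced by $-G(-\zeta)$ or $\overline{G(\bar\zeta)}$. By averaging, we may take $G$ odd and real on $\mathbb R$.

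Step 2 constructs $g$. The map $f\mapsto\int f(z)\varphi(z-\cdot)\,dz$ sends the $j$th monic Hermite polynomial to $\zeta^j$. It is therefore an isometry from $L^2(\varphi)$ onto the entire functions with finite squared norm $\pi^{-1}\int|F|^2e^{-|\zeta|^2}$ (Bargmann (1961)).

Let $g$ be the preimage of $F(\zeta)=\sqrt N\,G(\zeta/\sqrt N)$. Then $g$ is real and odd, and $Eg(V)=F(\vartheta)$. If $F(\vartheta+\cdot)$ has finite norm, completeness of the normal location family shows that its preimage is $g(\vartheta+\cdot)$. Consequently, $E[g(V)-V]^2$ and $Eg(V)^2$ are $N^2/\pi$ times the integrals in (A.4) and (A.5), with $t=\vartheta/\sqrt N$. Together with (A.6), this proves three of the four bounds.

Finally, $g(z)-z$ is odd, so the Cauchy–Schwarz inequality gives

$$|Eg(V)-\vartheta|^2\le(e^{\vartheta^2}-1)\int[g(z)-z]^2\varphi(z)\,dz.$$

This proves the remaining bound for small $c$. ∎

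### A.2. Proof of Theorem 1

The first lemma is known; see Guo and Zhang (2022).

**Lemma A.2.** *If $Ef_j(Z_j)^2<\infty$ for each $j$, then $\operatorname{Var}\sum_jf_j(Z_j)\le\Lambda\sum_j\operatorname{Var}f_j(Z_j)$.*

**Proof.** Expand each $f_j$ in orthonormal Hermite polynomials of $Z_j-\theta_j$, and let $c_m$ be the vector of coefficients of degree $m$. The variance of the sum is $\sum_{m\ge1}c_m'R^{\circ m}c_m$, where $\circ$ denotes the entrywise product. By Schur's product theorem, $\Lambda I-R^{\circ m}=(\Lambda I-R)\circ R^{\circ(m-1)}$ is positive semidefinite. ∎

Let $q(S)=R[e_0-w(S)]$, where $e_0$ is the unit vector of coordinate 0.

**Lemma A.3.** *For all $S,\tilde S\subset\{1,\dots,p\}$, we have $\|w(S)\|^2\le\Lambda$, $\|q(S)\|^2\le\Lambda$, and*

$$\|w(\tilde S)-w(S)\|\le\Lambda\|q(S)_{\tilde S\setminus S}\|+\Lambda^2\|w(S)_{S\setminus\tilde S}\|.$$

**Proof.** The variances of $w(S)'Z$ and $Z_0-w(S)'Z$ sum to 1, which gives the first two bounds. Put $\Delta=w(\tilde S)-w(S)$, so that $R\Delta=q(S)-q(\tilde S)$. The vector $q(S)$ vanishes on $S$, and $w(S)$ vanishes off $S$. Therefore,

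$$\Delta'R\Delta=w(\tilde S)'q(S)+w(S)'q(\tilde S)=\sum_{j\in\tilde S\setminus S}\Delta_jq_j(S)-\sum_{j\in S\setminus\tilde S}w_j(S)(R\Delta)_j.$$

Now apply the Cauchy–Schwarz inequality and the eigenvalue bounds. ∎

**Proof of Theorem 1.** (i) Let $N=\log k$. Take $g$ from Lemma 1 with $\ell=0$ and with $a$ replaced by some $a_1\in(\kappa(0),a)$. Draw $\xi\sim N(0,R)$ independently of the data, and put

$$t=N^{-1/4},\qquad\tau=(1+t^2)^{1/2},\qquad Z^+=Z+t\xi,\qquad Z^-=Z-\xi/t.$$

The vectors $Z^+$ and $Z^-$ are independent. Define

$$\hat S=\{j\ge1:|Z_j^-|\le b/2\},\qquad\hat w=w(\hat S),\qquad\hat\theta_0=Z_0-\sum_j\hat w_j\,\tau g(Z_j^+/\tau).$$

The standard deviation of $Z_j^-$ is $o(b)$. Hence the probability that a given $j$ is misclassified tends to 0, uniformly in $j$ and $\theta$. By Lemma A.3, $E\|\hat w-w(S)\|^2\to0$ uniformly.

Let $D_j=\tau g(Z_j^+/\tau)-Z_j^+I(j\in S)$. Then

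$$\theta_0^*-\hat\theta_0=\sum_j\hat w_jD_j+\sum_{j\in S}[\hat w_j-w_j(S)]Z_j^++t\,w(S)'\xi.\tag{A.7}$$

The last term has second moment at most $t^2$. Given $Z^-$, the middle term has second moment at most $C\|\hat w-w(S)\|^2$, because $\|\theta_S\|\le1$.

For the first term, note that $Z^+/\tau\sim N(\theta/\tau,R)$ and that $b/\tau\ge a_1\sqrt N$ eventually. Lemmas 1 and A.2 and the Cauchy–Schwarz inequality bound its second moment, given $Z^-$, by

$$\Lambda\sum_j\hat w_j^2ED_j^2+\|\hat w\|^2\sum_j(ED_j)^2\le C\big[e^{-cN}+ke^{-(1+c)N}\big]\to0.$$

Thus, $\hat\theta_0$ is oracle equivalent. By Jensen's inequality, so is its average over $\xi$, which is not randomized.

(ii) Use design (5.1) for the first $k$ controls, with $p$ replaced by $k$. Make the remaining columns orthogonal to these covariates and to one another, and set their coefficients to zero. Allow only $k_1=\lceil k/\log k\rceil$ nonzero control coefficients.

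The pair $(k_1,k)$ satisfies (A4) with $\ell=0$, and $\log(k_1^2/k)\sim\log k$. Apply Theorem 2(ii) with a constant between $a$ and $\kappa(0)$. It shows that the minimax MSE for $\beta_0$ on this subset is $[1+o(1)](1+B)\sigma^2/n$. The oracle's MSE there is at most $(1+Bk_1/k)\sigma^2/n$. ∎

### A.3. Proof of Theorem 2

In this subsection and the next, $N=\log(k^2/p)$ and $\epsilon=k/(2p)$. The lower bound rests on the following lemma. It shows that rare large coefficients can imitate a small shift of every coefficient.

**Lemma A.4.** *Let* (A4) *hold, let $0<a<\kappa(\ell)$, and fix $C_0<\infty$. For large $n$, there are probability measures $\pi_t$, $|t|\le C_0p^{-1/2}$, with mass $1-\epsilon$ at 0 and mass $\epsilon$ on $\{|\vartheta|\ge a\sqrt N\}$, such that*

$$\sup_t\chi^2\big(\pi_t*\varphi,\ (\pi_0*\varphi)(\cdot-t)\big)=o(1/p).$$

**Proof.** Fix $a_1\in(a,\kappa(\ell))$. Put $b_1=a_1\sqrt N$ and $J=\{\vartheta\in\mathbb R:|\vartheta|\ge b_1\}$. Let $\mu_0$ have density $b_1/(2\vartheta^2)$ on $J$, and set

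$$f=\varphi+\epsilon\,\mu_0*\varphi,\qquad K=e^{N/2}/N.$$

Step 1 shows that there are finitely supported signed measures $\nu$ on $J$, with total variation at most $K$, such that

$$\int\frac{[\nu*\varphi(z)-z\varphi(z)]^2}{f(z)}\,dz\to0.\tag{A.8}$$

Suppose not. Along a subsequence, $z\varphi$ is then at distance at least $\gamma>0$ in $L^2(1/f)$ from the convex set of such functions $\nu*\varphi$. By the separating hyperplane theorem, there is a $\psi$ with $\int\psi^2f=1$ for which the entire function $F(\zeta)=\int\psi(z)\varphi(z-\zeta)\,dz$ satisfies

$$F'(0)\ge\gamma+K\sup_J|F|.$$

Since $f\ge\varphi$, we have $F'(0)\le1$, and so $|F|\le1/K$ on $J$. Cauchy's estimate gives $\max_{|\zeta|=1}|F(\zeta)|\ge\gamma$.

We next bound the growth of $F$. By the Cauchy–Schwarz inequality,

$$|F(\zeta)|^2\le e^{y^2}\int\frac{\varphi(z-x)^2}{f(z)}\,dz.$$

Recall that $\int\varphi(z-x)^2/\varphi(z-\vartheta)\,dz=e^{(x-\vartheta)^2}$. The bound $f\ge\varphi$ therefore gives $|F(\zeta)|^2\le e^{|\zeta|^2}$. Alternatively, keep only the part of $f$ that comes from a unit interval in $J$ containing a point of $J$ nearest to $x$. Jensen's inequality then gives

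$$|F(\zeta)|^2\le C\epsilon^{-1}(|x|+b_1+1)^2\exp\{y^2+[(b_1-|x|)_++1]^2\}.$$

Define the subharmonic functions $u_n(\zeta)=N^{-1}\log|F(\sqrt N\zeta)|^2$. The preceding bounds show the following.

- $u_n\le|\zeta|^2$ everywhere.
- If $\ell<\infty$, then $u_n\le\ell+d_{a_1}^2+o(1)$ locally uniformly.
- $u_n(x)\le-1+o(1)$ uniformly for real $|x|\ge a_1$.
- $u_n(\zeta_n)\ge-o(1)$ for some $\zeta_n\to0$.

Let $u(\zeta)=\limsup_{n\to\infty,\,\omega\to\zeta}u_n(\omega)$. This is the decreasing limit of the regularizations of $\sup_{n\ge m}u_n$, and $u(0)=0$. Hence $u$ is subharmonic. Applying (A.1) to $u_n$ shows that $u(x)\le-1$ for $|x|>a_1$. Thus $a_1$ is $\ell$-feasible, a contradiction. This proves (A.8).

Step 2 constructs $\pi_t$. Because $f$ is even and $z\varphi$ is odd, we may replace $\nu$ by its odd part, which has total mass zero. Choose a probability measure $\mu_1$ on $J$ with $|\nu|\le K\mu_1$. With $\delta_t$ denoting a unit mass at $t$, put

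$$\pi_t=(1-\epsilon)\delta_0+\delta_t*\Big[\frac\epsilon2(\mu_0+\mu_1)+(1-\epsilon)t\nu\Big].$$

Since $|t|K\le2C_0\epsilon/N$, this is a probability measure with the stated support for large $n$. Moreover, $\pi_0*\varphi\ge f/2$, and

$$(\pi_t*\varphi)(z+t)-(\pi_0*\varphi)(z)=(1-\epsilon)\big\{[\varphi(z+t)-\varphi(z)+tz\varphi(z)]+t[\nu*\varphi(z)-z\varphi(z)]\big\}.$$

By (A.8), the $\chi^2$ divergence is at most $4(e^{t^2}-1-t^2)+o(1)t^2=o(1/p)$. ∎

**Proof of Theorem 2.** (i) If $\ell<\infty$, put $\ell_1=\ell$. Otherwise, use Theorem 4 to choose a finite $\ell_1$ with $a>\kappa(\ell_1)$. Take $g$ from Lemma 1 for $\ell_1$, and set

$$\hat\theta_0=Z_0-\sum_jw_jg(Z_j).$$

Identity (A.7) holds with $t=0$, $\tau=1$, and $\hat w=w$. By (A3), $|w_j|\le Cp^{-1/2}$. Lemma A.3 gives $\|w-w(S)\|^2\le C\|w_L\|^2\le Ck/p$, so the middle term of (A.7) is negligible. The first term satisfies

$$\operatorname{Var}\sum_jw_jD_j\le C\Big[e^{-cN}+\frac kpe^{(\ell_1-c)N}\Big],\qquad\Big(E\sum_jw_jD_j\Big)^2\le C\Big[e^{-2cN}+\frac{k^2}pe^{-(1+c)N}\Big].$$

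Both bounds tend to 0 by (A4). This proves oracle equivalence.

The estimator $s_0(Z_0-w'Z)$ is the regression on $\boldsymbol x_0$ alone and has variance $\sigma^2/n$. Since $\|w-w(S)\|\to0$ and the bias of $\theta_0^*$ is $O(\eta)$, the stated upper bound follows. The matching lower bound holds even if the control coefficients are known to be zero.

(ii) OLS gives the upper bound. For the lower bound, we may take $\eta=0$.

Step 1 constructs a prior. Choose $\lambda_1\in(0,\lambda)$ with $a\lambda_1^{-1/2}<\kappa(\ell)$. After rescaling, Lemma A.4 holds for the present $a$ with $\varphi$ replaced by the $N(0,\lambda_1)$ density.

Let $v=Re_0$. Then $v_0=1$, and $|v_j|\le Cp^{-1/2}$ for $j\ge1$. Fix $M$, and let $T$ be uniform on $[-M,M]$. Given $T$, draw $\theta_1,\dots,\theta_p$ independently in one of two ways:

$$\Pi:\ \theta_j\sim\pi_{Tv_j},\qquad\qquad\Pi^*:\ \theta_j-Tv_j\sim\pi_0.$$

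In both cases, set $\theta_0=T+\sum_{j\ge1}w_j(\theta_j-Tv_j)$.

Given $T$, the variable $Z_0-w'Z$ is independent of $(Z_1,\dots,Z_p)$ and has the same law under both priors. For large $n$, the noise in $(Z_1,\dots,Z_p)$ is the sum of independent $N(0,\lambda_1I)$ and $N(0,R_c-\lambda_1I)$ vectors. By Lemma A.4 and the product rule for $\chi^2$, the total variation distance between the two laws of $Z$ tends to 0.

Under $\Pi$, the number of nonzero controls is binomial with mean $k/2$. It exceeds $k$ with probability at most $e^{-k/6}$. Condition $\Pi$ on the complementary event, which gives a prior on $\Theta(k,b,0)$. Let $m$ be the resulting density of $Z$, and let $m^*$ be the density under $\Pi^*$. Then $\|m-m^*\|_1\to0$.

Under $\Pi^*$, $\theta-Tv$ is independent of $T$. Hence, for each fixed $t>0$,

$$\|m(\cdot+tv)-m\|_1\le t/M+o(1).\tag{A.9}$$

Step 2 bounds the Bayes risk. Let $W=E(Z_0-\theta_0\mid Z)$ under the conditioned prior. Since $Z_0-\theta_0\sim N(0,1)$, the Bayes risk is $1-EW^2$, and $EW^4\le3$.

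Because $R^{-1}v=e_0$, the first two derivatives of the $N(\theta,R)$ density in direction $v$ equal that density times $-(z_0-\theta_0)$ and $(z_0-\theta_0)^2-1$. Thus $E|W|=\|\partial_vm\|_1$ and $\|\partial_v^2m\|_1\le2$. Taylor's formula and (A.9) give

$$E|W|\le t^{-1}\|m(\cdot+tv)-m\|_1+t\le M^{-1}+t+o(1).$$

By Hölder's inequality, $EW^2\le3^{1/3}(E|W|)^{2/3}$. Let $n\to\infty$, then $t\to0$, and then $M\to\infty$. The minimax MSE for $\theta_0$ has lower limit at least 1. ∎

### A.4. Proof of Theorem 3

By changing the signs of columns, we may assume that $w_j\ge0$. Since $R_c=I$, we have $\sum_jw_j^2\le1$. Let $\theta_0=0$, and let the other $\theta_j$'s independently equal $b$ with probability $\epsilon$ and 0 otherwise. Expectations below include this prior.

At each such $\theta$, the MSE of (3.5) is at most $Cp(1+b^2)$. The prior probability of leaving $\Theta(k,b,0)$ is at most $e^{-k/6}$, and $k\ge\sqrt p$ eventually. It therefore suffices to bound the average MSE from below.

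Put $D=\sum_jw_jh_jZ_j$. We need only consider subsequences on which the average MSE is at most 1, so that $ED^2\le4$. We show that $E[(Z_0-\theta_0)D]\to0$, which proves the theorem.

Let $\mathcal F$ be generated by $|Z_1|,\dots,|Z_p|$ and RSS. Put $\gamma=\epsilon e^{-b^2/2}$. Given $\mathcal F$, the variables $Z_1,\dots,Z_p$ are independent, and

$$E(Z_j\mid\mathcal F)=\frac{\gamma|Z_j|\sinh(b|Z_j|)}{1-\epsilon+\gamma\cosh(bZ_j)}\ge\frac\gamma3|Z_j|\,I(|Z_j|\ge1/b).$$

Let $V_j=h_j|Z_j|I(|Z_j|\ge1/b)$. Then $2\ge ED\ge(\gamma/3)\sum_jw_jEV_j$. By (A3),

$$\sum_jw_j^2EV_j\le\frac C{\gamma\sqrt p}=2Ce^{-(1-a^2)N/2}.$$

Now $h_j^2Z_j^2\le b^{-2}+V_j^{1/2}|Z_j|^{3/2}$ and $E|Z_j|^3\le Cb^3$. With $\bar D=E(D\mid\mathcal F)$, the Cauchy–Schwarz inequality gives

$$E(D-\bar D)^2\le\sum_jw_j^2E(h_j^2Z_j^2)\le b^{-2}+Cb^{3/2}e^{-(1-a^2)N/4}\to0.$$

Finally, write $\xi_j=Z_j-\theta_j$. Then $\xi_0$ is $\sum_{j\ge1}w_j\xi_j$ plus an independent variable with mean zero. The variables $E(\xi_j\mid\mathcal F)$, $j\ge1$, are independent and have mean zero. By symmetry, $E[\xi_jI(\theta_j=0)\mid\mathcal F]=0$, so each has second moment at most $\epsilon$. Hence $|E(\xi_0\bar D)|\le2\sqrt\epsilon\to0$, and $E(\xi_0D)\to0$. ∎

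### A.5. Proof of Theorem 4

If $u$ is subharmonic, so is $cu(\zeta/\sqrt c)$ for $c>0$. This rescaling preserves the inequalities $u\le y^2$ and $u\le|\zeta|^2$.

We use the following extension twice. Let $Q$ be $y^2$ or $|\zeta|^2$. Let $\mathcal D$ be a region in the first quadrant bounded by the positive real axis and a smooth curve $\Gamma$ from 0 to infinity. Suppose that $u$ is harmonic in $\mathcal D$, continuous on its closure, and $C^1$ up to the boundary except at finitely many points. Suppose also that

$$u=Q\ \text{ and }\ \nabla u=\nabla Q\ \text{ on }\Gamma,\qquad u_y\ge0\ \text{ on the real axis}.\tag{A.10}$$

Set $u=Q$ in the rest of the quadrant, and extend $u$ evenly in $x$ and $y$. The Laplacian has no singular part on $\Gamma$ and has the non-negative singular part $2u_y\,dx$ on the real axis. The exceptional points are removable, so the extension is subharmonic on $\mathbb C$.

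*Step 1: $\kappa(0)\le2/\pi$.* On the half-strip $\operatorname{Re}\omega>0$, $0<\operatorname{Im}\omega<\pi/2$, put

$$\zeta=\omega\coth\omega,\qquad\Phi=-\frac{i\pi}2(\omega\coth^2\omega-\coth\omega+\omega)-\frac{\pi^2}4.$$

The three sides are mapped injectively as follows.

- The side $\omega=it$ gives $\zeta=t\cot t\in(0,1)$.
- The side $\omega=t$ gives $\zeta=t\coth t\in(1,\infty)$.
- The side $\omega=t+i\pi/2$ gives the curve $\Gamma$: $\zeta=(t+i\pi/2)\tanh t$, along which $x$ and $y$ both increase.

Also, $\zeta-\omega\to0$ at infinity. By the argument principle, the half-strip is mapped conformally onto the region $\mathcal D$ between $\Gamma$ and the real axis.

Let $u=\operatorname{Re}\Phi$. Differentiation gives

$$u_x-iu_y=d\Phi/d\zeta=-i\pi\coth\omega.$$

On $\Gamma$, this equals $-2iy$, and $u=(\pi^2/4)\tanh^2t=y^2$. On $(0,1)$, $u_y=0$. On $(1,\infty)$, $u_y>0$ and $u=-\pi^2/4$. Thus (A.10) holds with $Q=y^2$.

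In $\mathcal D$, $u_x=\pi\operatorname{Im}\coth\omega<0$. Integrating to the right from $\Gamma$ gives $u\le y^2$. After extension, $(4/\pi^2)u(\pi\zeta/2)$ satisfies (3.2) with $\ell=0$ and $a=2/\pi$.

*Step 2: $\kappa(\infty)\le1/\sqrt\pi$.* On $\Omega=\{\operatorname{Re}\omega>0\}\setminus[1,\infty)$, define, with principal square roots,

$$\zeta(\omega)=\sqrt{1+\omega}-\frac1{\sqrt{1+\omega}},$$

$$\Phi(\omega)=\int_0^\omega2\zeta(-t)\zeta'(t)\,dt=-\int_0^\omega\Big(1+t-\frac1{1+t}\Big)\frac{dt}{\sqrt{1-t^2}}.$$

On $(0,1)$, $\Phi<0$. Moreover, $\zeta(1)=1/\sqrt2$ and $\Phi(1)=-(\pi/2+1-1)=-\pi/2$. The integrand is purely imaginary on both sides of the slit. On the imaginary axis, $\zeta(-\omega)=\overline{\zeta(\omega)}$. Hence

$$\operatorname{Re}\Phi=-\pi/2\ \text{ on }[1,\infty),\qquad\operatorname{Re}\Phi=|\zeta|^2\ \text{ on }i\mathbb R.\tag{A.11}$$

The map $z\mapsto z-1/z$ is injective for $|z|>1$, so $\zeta(\omega)$ is injective on the closed first quadrant. Its real and imaginary parts are

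$$\operatorname{Re}\sqrt{1+\omega}\,\big(1-|1+\omega|^{-1}\big),\qquad\operatorname{Im}\sqrt{1+\omega}\,\big(1+|1+\omega|^{-1}\big).$$

Along $\omega=it$, $t>0$, the real part increases from 0 to infinity. Thus the open quadrant is mapped onto the region $\mathcal D$ between the positive real axis and a graph $\Gamma$.

Let $u=\operatorname{Re}\Phi$ on $\mathcal D$. Then $u_x-iu_y=2\zeta(-\omega)$. This equals $2\bar\zeta$ on $\Gamma$ and has non-positive imaginary part throughout. Therefore, (A.10) holds with $Q=|\zeta|^2$.

In the first quadrant, $|1-\omega|\le|1+\omega|$. Also, $|\operatorname{Im}\sqrt z|^2=(|z|-\operatorname{Re}z)/2$ is non-increasing in $\operatorname{Re}z$, so $-\operatorname{Im}\sqrt{1-\omega}\ge\operatorname{Im}\sqrt{1+\omega}$. It follows that

$$\partial_y(|\zeta|^2-u)=2\operatorname{Im}[\zeta(\omega)+\zeta(-\omega)]\le0.$$

Integrating downward from $\Gamma$ gives $u\le|\zeta|^2$. After extension, $u_\infty(\zeta)=(2/\pi)u(\sqrt{\pi/2}\,\zeta)$ satisfies (3.2) with $\ell=\infty$ and $a=1/\sqrt\pi$. The formulas also show that $|u_\infty|\le C|\zeta|^2$ and $|\nabla u_\infty|\le C|\zeta|$ for large $|\zeta|$.

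*Step 3: $\kappa(\infty)\ge1/\sqrt\pi$.* Suppose that a smaller value is $\infty$-feasible. Rescaling gives $c>\pi/2$, $a_0<1/\sqrt2$, and a subharmonic $u\le|\zeta|^2$ with $u(0)=0$ and $u(x)\le-c$ for $|x|>a_0$. Choose $t\in(0,1)$ with $(1-t)c>\pi/2$. For small $h>0$, put

$$u_1=(1-t)u+t(y^2-x^2),\qquad u_2(\zeta)=u_1(\zeta-h)+2hx-h^2.$$

Then $u_2$ is subharmonic, $u_2\le|\zeta|^2$, and $u_2(h)=h^2$. For real $x\ge1/\sqrt2$ and sufficiently small $h$,

$$u_2(x)\le-(1-t)c+h^2/t+h^2\le-\pi/2.$$

With the functions of Step 2, define $H(\omega)=u_2(\zeta(\omega))-\operatorname{Re}\Phi(\omega)$. It is subharmonic on $\Omega$ and at most $C(1+|\omega|)$. By (A.11), its upper limit at every finite boundary point is non-positive.

The function $\omega\sqrt{1-\omega^2}$ has positive real part on $\Omega$. Hence $\operatorname{Re}[(\omega\sqrt{1-\omega^2})^{3/4}]$ is positive and harmonic there, and is at least a constant times $|\omega|^{3/2}$ for large $|\omega|$. Subtracting arbitrarily small multiples of it from $H$ and applying the maximum principle gives $H\le0$.

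But $h=\zeta(\omega)$ for some $\omega\in(0,1)$, and there $H(\omega)=h^2-\Phi(\omega)>0$. This is a contradiction.

*Step 4: $\kappa(\ell)\to1/\sqrt\pi$.* Fix $t\in(0,1)$. Let $\chi_0:\mathbb R\to[0,1]$ be smooth, equal to 1 on $(-\infty,1]$ and to 0 on $[2,\infty)$. For large $M$, put

$$\chi(\zeta)=\chi_0(M^{-1}\log|\zeta|),\qquad Q_0=y^2-x^2/2,\qquad U=Q_0+(1-t)\chi\,(u_\infty-Q_0).$$

We have $\Delta Q_0=1$, $|\nabla\chi|\le C/(M|\zeta|)$, and $|\Delta\chi|\le C/(M|\zeta|^2)$. By the growth bounds in Step 2, $\Delta U\ge t-C/M$ in the sense of distributions. Since $U$ is continuous, it is subharmonic for large $M$.

Moreover, $U(0)=0$ and $U\le\min\{|\zeta|^2,y^2+e^{4M}\}$. For real $|x|>1/\sqrt\pi$, we have $U(x)\le-(1-t)$, because $Q_0(x)\le0$ always and $Q_0(x)\le-1$ wherever $\chi(x)<1$. After rescaling, $[\pi(1-t)]^{-1/2}$ is $\ell$-feasible for $\ell=e^{4M}/(1-t)$. Since $t$ is arbitrary and $\kappa$ is non-increasing, the theorem follows. ∎
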